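\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,tabularx,enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\abs}[1]{\left\lvert #1\right\rvert}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\pred}{\mathrm{pred}}
\newcommand{\ared}{\mathrm{ared}}

\title{A Gradient-to-Radius Bound for Calibrated\\
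       $f$-Divergence Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The trust-region method CAL-$\alpha$-MODM of Tang, Li, and Zhang drives
the gradient to zero and reaches tolerance $\eps$ in $O(\eps^{-2})$
iterations. The existing proof, like the classical one, bounds the first
hitting time and then needs a second argument to show that the gradient
stays small. We derive both conclusions from one invariant: the ratio of
the current gradient norm to the radius is bounded. The invariant follows
from a scalar recursion and makes the squared gradient norms summable over
accepted steps. The algorithm is unchanged, and the proof needs neither a
compact level set nor a bound on higher residual derivatives. We also
derive the local convergence order and the leading error coefficient from
a single identity, without constructing a stationary branch of the model.
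\end{abstract}

\begingroup
\small
\tableofcontents
\endgroup

\section{Introduction}
\label{sec:intro}

Fitting a law $Q_\theta$ to targets $P_1,\ldots,P_m$ with preference
weights $\lambda_i$ leads to
\begin{equation}
 \min_{\theta\in\R^d}F(\theta),\qquad
 F(\theta)=\sum_{i=1}^m\lambda_iD_f^\sigma(P_i,Q_\theta),
 \label{eq:objective}
\end{equation}
where $D_f^\sigma$ is an $f$-divergence with a fixed order of arguments.
\citet{tang2026} solve this problem by a trust-region method whose models
are corrected $\alpha$-divergences. We take their global convergence and
complexity theorem (their Theorem~6.2) as the main result and give it a
simpler proof. We also reprove their local convergence results.

The idea is to follow the ratio $u_t=\norm{\nabla F(\theta_t)}/\Delta_t$,
where $\Delta_t$ is the radius. If $\nabla F$ is $L$-Lipschitz, one step
adds at most $L\Delta_t$ to the gradient norm. If $u_t$ is large, the
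model is accurate and the method multiplies the radius by $\gamma_2>1$.
Hence
\[
 u_{t+1}\leq\frac{u_t+L}{\gamma_2}\leq u_t
 \qquad\text{whenever $u_t$ is large.}
\]
The ratio is therefore bounded. Every accepted step then lowers $F$ by a
fixed multiple of $\norm{\nabla F(\theta_t)}^2$, as in gradient descent.

\paragraph{Contributions.}
\begin{enumerate}[leftmargin=1.5em,itemsep=0.1em,topsep=0.2em]
\item \textbf{One invariant for the limit and the complexity.}
A two-case induction bounds $u_t$ along the whole run. It takes the place
of the usual induction on the radius and removes the passage from
$\liminf$ to $\lim$.
\item \textbf{Weaker hypotheses and a stronger conclusion.}
Compactness and the uniform residual-derivative bound are dropped. The
accepted gradients are shown to be square summable.
\item \textbf{One identity for the local results.}
Evaluating the model gradient at the true minimizer gives both the local
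order and its leading coefficient.
\end{enumerate}

\paragraph{Organization.}
Section~\ref{sec:setting} fixes notation, and Section~\ref{sec:related}
reviews earlier proofs. Section~\ref{sec:algorithm} recalls the method.
Section~\ref{sec:theory} proves the two key lemmas and states the
guarantees. Appendix~\ref{app:proofs} deduces the convergence theorems
from the lemmas. No proof relies on a cited result.

\section{Problem formulation}
\label{sec:setting}

We use the setting of \citet{tang2026}. All laws have positive densities
with respect to a measure $\nu$. For a generator $h$, put
\[
 D_h^-(P,Q)=\int q\,h(p/q)\dd\nu,\qquad D_h^+(P,Q)=D_h^-(Q,P).
\]
In~\eqref{eq:objective}, the sign $\sigma$ and the probability vector
$\lambda$ are fixed. The generator $f$ is convex, with $f(1)=f'(1)=0$ and
$a_f=f''(1)>0$. The $\alpha$-divergence generator is determined by
$f_\alpha(1)=f_\alpha'(1)=0$ and $f_\alpha''(x)=x^{-(3+\alpha)/2}$.
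With the canonical exponent $\alpha_f=-3-2f'''(1)/a_f$, the predictor and
the residual are
\begin{equation}
 \Acal(\theta)=a_f\sum_i\lambda_iD^\sigma_{f_{\alpha_f}}(P_i,Q_\theta),
 \qquad \Ecal=F-\Acal.
 \label{eq:predictor}
\end{equation}
\citet{tang2026} evaluate $\Acal$ through a single barycenter. That
representation affects the cost of an iteration and plays no role in
convergence. Norms are Euclidean or the induced operator norms.

\section{Related work}
\label{sec:related}

\paragraph{The classical two-stage proof.}
Trust-region analyses first prove $\liminf_t\norm{\nabla F(\theta_t)}=0$
\citep{powell1975}. The full limit then comes from an argument of
\citet{thomas1975}: each excursion of the gradient norm between two
positive levels costs a fixed amount of objective decrease, so there are
only finitely many. See \citet[Theorem~6.4.6]{conn2000} and
\citet[Theorem~4.6]{nocedal2006}. A quantitative form of the first stage
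gives the $O(\eps^{-2})$ bound \citep{gratton2008,cartis2022}. This is the
route of \citet{tang2026}. The recent framework of \citet{rieussec2026}
also has two stages. Its radius bound, like that of \citet{diouane2026},
involves the \emph{smallest gradient norm seen so far}. Ours involves the
\emph{current} one. We retain two classical devices: small radii give very
successful steps, and the product of the radius factors counts rejections.

\paragraph{Radii proportional to the gradient.}
The closest work is \citet{curtis2018}. They obtain the limit and the
complexity together for a different algorithm, which sets the radius to a
controlled multiple of the gradient norm (see also \citealp{fan2001}).
The obstacle they identify for traditional updates is that the gradient
may become too large relative to the radius after an accepted step.
Lemma~\ref{lem:ratio} removes this obstacle for the update used here.
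\citet{gratton2024} deduce the limit and an $o(\eps^{-2})$ bound from two
hypotheses, a decrease proportional to the squared gradient norm and a
count of rejections. For trust regions they refer to the estimates of
\citet{cartis2022}. Our final summation follows the pattern of these two
papers. The ingredient we add is Lemma~\ref{lem:ratio}, which we have not
found in the trust-region literature.

\paragraph{Step expansion without derivatives.}
Expansion has been used for a related purpose in derivative-free
optimization. \citet{lucidi2002} prove convergence of the whole gradient
sequence for line searches with extrapolation.
\citet[Section~2.4.1]{dzahini2024} describe a corresponding result for
direct search with an expansion factor above one.

\paragraph{Corrected models and local rates.}
Trust regions with derivative-matched surrogates go back at least to
\citet{alexandrov1998}, and forcing conditions to \citet{dembo1982}.
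Lemma~\ref{lem:identity} adapts the textbook error identity for Newton's
method \citep[Theorem~3.5]{nocedal2006} to a nonlinear model. The local
statements and the cancellation at common matching are due to
\citet{tang2026}.

\section{The calibrated trust-region method}
\label{sec:algorithm}

\subsection{Calibrated models}

For $p\in\{1,2,3\}$, the model at an anchor $\theta$ is
\begin{equation}
 m_\theta(v)=\Acal(\theta+v)
 +\sum_{j=0}^p\frac1{j!}\nabla^j\Ecal(\theta)[v]^j.
 \label{eq:model}
\end{equation}
Its error $R_\theta(v)=F(\theta+v)-m_\theta(v)$ is the remainder of the
degree-$p$ Taylor expansion of $\Ecal$ at $\theta$. Write
$m_t=m_{\theta_t}$ and $g_t=\nabla F(\theta_t)$. Since $p\geq1$,
\begin{equation}
 m_t(0)=F(\theta_t),\qquad \nabla m_t(0)=g_t.
 \label{eq:matching}
\end{equation}

\subsection{Steps and radii}

Fix $0<\eta_1<\eta_2<1$, $0<\gamma_1<1<\gamma_2$, $\kappa_c\in(0,1]$,
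$\kappa_H>0$, and a tolerance $\eps\geq0$.

\begin{center}
\fbox{\begin{minipage}{0.95\linewidth}
\textbf{Algorithm 1: CAL-$\alpha$-MODM} \citep{tang2026}

Start from $\theta_0$ and $\Delta_0\in(0,\Delta_{\max}]$. For
$t=0,1,\ldots$:
\begin{enumerate}[leftmargin=1.5em,itemsep=0.05em,topsep=0.2em]
\item If $\norm{g_t}\leq\eps$, stop.
\item Find $s_t$ with $\norm{s_t}\leq\Delta_t$ and
\begin{equation}
 \pred_t:=m_t(0)-m_t(s_t)
 \geq\kappa_c\norm{g_t}\min\{\Delta_t,\norm{g_t}/\kappa_H\}.
 \label{eq:cauchy}
\end{equation}
\item Compute $\ared_t=F(\theta_t)-F(\theta_t+s_t)$ and
$\rho_t=\ared_t/\pred_t$.
\item Set
\begin{equation}
 (\theta_{t+1},\Delta_{t+1})=
 \begin{cases}
 (\theta_t,\ \gamma_1\Delta_t),&\rho_t<\eta_1,\\
 (\theta_t+s_t,\ \Delta_t),&\eta_1\leq\rho_t<\eta_2,\\
 (\theta_t+s_t,\ \min\{\gamma_2\Delta_t,\Delta_{\max}\}),&\rho_t\geq\eta_2.
 \end{cases}
 \label{eq:update}
\end{equation}
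\end{enumerate}
\end{minipage}}
\end{center}

Let $\Scal=\{t:\rho_t\geq\eta_1\}$ be the set of accepted iterations.
The values $F(\theta_t)$ are nonincreasing, and
$\gamma_1\Delta_t\leq\Delta_{t+1}\leq\gamma_2\Delta_t$ at every iteration.

\section{Convergence guarantees}
\label{sec:theory}

\subsection{Assumptions and the ratio bound}

\begin{assumption}[Regularity]
\label{ass:tr}
Values and derivatives are exact, and:
\begin{enumerate}[label=(H\arabic*),leftmargin=3em,itemsep=0.1em]
\item $F\geq F_{\inf}$ on $\{\theta:F(\theta)\leq F(\theta_0)\}$.
\item $\nabla F$ is $L$-Lipschitz on each segment
$[\theta_t,\theta_t+s_t]$.
\item Each $m_t$ is $C^2$ with $\norm{\nabla^2m_t(v)}\leq\kappa_H$ on
$\norm v\leq\Delta_t$.
\end{enumerate}
\end{assumption}

All three conditions are part of Assumption~6.1 of \citet{tang2026}.
That assumption also requires a compact level set and a uniform bound on
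$\nabla^{p+1}\Ecal$. Put $D=F(\theta_0)-F_{\inf}$.

\begin{lemma}[Gradient-to-radius bound]
\label{lem:ratio}
Under Assumption~\ref{ass:tr}, there is a constant $K\geq\kappa_H$,
independent of $t$ and $\eps$, such that $\norm{g_t}\leq K\Delta_t$ at
every iterate.
\end{lemma}

\begin{proof}
Let $u_t=\norm{g_t}/\Delta_t$ and
\[
 B=\max\left\{\frac{L+\kappa_H}{\kappa_c(1-\eta_2)},\
 \frac{\gamma_2^2D}{\eta_2\kappa_c\Delta_{\max}^2},\
 \frac{L}{\gamma_2-1}\right\},\qquad
 K=\max\left\{u_0,\frac{B+L}{\gamma_1}\right\}.
\]
Note that $K\geq B\geq\kappa_H$. By (H2),
$\norm{g_{t+1}}\leq\norm{g_t}+L\Delta_t$, that is,
\begin{equation}
 u_{t+1}\leq(u_t+L)\,\Delta_t/\Delta_{t+1}.
 \label{eq:recursion}
\end{equation}
If $u_t\leq B$, this gives $u_{t+1}\leq(B+L)/\gamma_1\leq K$.

If $u_t>B$, we use the three entries of $B$ in turn. From
\eqref{eq:cauchy}, and from Taylor's theorem with~\eqref{eq:matching},
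\[
 \pred_t\geq\kappa_cB\Delta_t^2,\qquad
 \abs{\ared_t-\pred_t}=\abs{F(\theta_t+s_t)-m_t(s_t)}
 \leq(L+\kappa_H)\Delta_t^2.
\]
The first entry gives $\rho_t\geq\eta_2$. Then
$D\geq\ared_t\geq\eta_2\kappa_cB\Delta_t^2>0$, so the second entry gives
$\gamma_2\Delta_t\leq\Delta_{\max}$, and hence
$\Delta_{t+1}=\gamma_2\Delta_t$. By~\eqref{eq:recursion} and the third
entry, $u_{t+1}\leq(u_t+L)/\gamma_2\leq u_t$.

In both cases $u_t\leq K$ implies $u_{t+1}\leq K$.
\end{proof}

\subsection{Global convergence and complexity}

\begin{theorem}[Stationarity and iteration count]
\label{thm:global}
Under Assumption~\ref{ass:tr}, every run of Algorithm~1 satisfies
\begin{equation}
 \sum_{t\in\Scal}\norm{g_t}^2\leq\Gamma:=\frac{KD}{\eta_1\kappa_c}.
 \label{eq:summable}
\end{equation}
If $\eps=0$, then either the run ends at a stationary point or
$\norm{g_t}\to0$. If $\eps>0$, it reaches $\norm{g_t}\leq\eps$ after
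\begin{equation}
 N(\eps)\leq1+
 \frac{K^2\Delta_0^2+\Gamma\log(\gamma_2/\gamma_1)}{\log(1/\gamma_1)}
 \,\eps^{-2}
 \label{eq:complexity}
\end{equation}
iterations. These use $N(\eps)$ trial values of $F$ and at most
$N(\eps)+1$ order-$p$ jets, each costing $m$ component calls when
\eqref{eq:objective} is summed term by term.
\end{theorem}

This contains Theorem~6.2 of \citet{tang2026}. The proof is in
Appendix~\ref{app:global}.

The same argument covers their lazy variant (their Corollary~5.1). In
that variant, an accepted step is followed by at most $K_{\rm lazy}$
further trial increments. The increments that are kept decrease $F$ and
have total length at most
$\min\{\kappa_{\rm path}\norm{g_t},\kappa_{\rm move}\norm{s_t}\}$.
They end at $\theta_{t+1}$ and do not affect the radius.

\begin{corollary}[Lazy steps]
\label{cor:lazy}
Let Assumption~\ref{ass:tr} hold, with \textup{(H2)} extended to the lazy
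segments. For $\eps=0$, the lazy variant ends at a stationary point or its
gradients tend to zero along all accepted points. For $\eps>0$, it stops
after $O(\eps^{-2})$ jets and $O((K_{\rm lazy}+1)\eps^{-2})$ values of $F$.
\end{corollary}

\subsection{An error identity and the local order}
\label{sec:local}

For the rest of this section, let $p\in\{2,3\}$ and let $F,\Acal$ be
$C^{p+1}$ near a point $\theta^\star$ with $\nabla F(\theta^\star)=0$ and
$H_\star=\nabla^2F(\theta^\star)\succeq\mu I$, $\mu>0$. By Taylor's
theorem, uniformly for $(\theta,v)$ near $(\theta^\star,0)$,
\begin{equation}
 \norm{\nabla^jR_\theta(v)}=O(\norm v^{p+1-j}),\qquad j=0,1,2.
 \label{eq:remainder}
\end{equation}
The matrix $\nabla^2m_\theta(v)$ is continuous in $(\theta,v)$ and equals
$H_\star$ at $(\theta^\star,0)$. Thus there are convex neighborhoods $V$
of $\theta^\star$ and $W$ of $0$ with
$\nabla^2m_\theta(v)\succeq\frac\mu2I$ on $V\times W$. Fix any such pair.
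The local neighborhood to which \citet{tang2026} confine the steps is of
this kind.

\begin{lemma}[Error identity]
\label{lem:identity}
Let $\theta=\theta^\star+e\in V$ with $-e\in W$. For $s\in W$, the new
error $e_+=e+s$ satisfies
\begin{equation}
 \bar He_+=\nabla m_\theta(s)+\nabla R_\theta(-e),\qquad
 \bar H:=\int_0^1\nabla^2m_\theta(-e+\tau e_+)\dd\tau\succeq\frac\mu2I.
 \label{eq:identity}
\end{equation}
\end{lemma}

\begin{proof}
The segment from $-e$ to $s$ lies in $W$. Integrating along it gives
$\bar He_+=\nabla m_\theta(s)-\nabla m_\theta(-e)$. Moreover,
$\nabla m_\theta(-e)+\nabla R_\theta(-e)=\nabla F(\theta^\star)=0$.
\end{proof}

\begin{theorem}[Order of convergence]
\label{thm:local}
Take $\eps=0$. Suppose that at anchors $\theta_t\in V$ the inner solver
returns $s_t\in W$ with
\begin{equation}
 \norm{\nabla m_t(s_t)}\leq\kappa_s\norm{g_t}^p.
 \label{eq:forcing}
\end{equation}
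There is a constant $C_p$ and, for each $\Delta_0\in(0,\Delta_{\max}]$, a
ball $U$ about $\theta^\star$ with the following property. If
$\theta_0\in U$, then every step is accepted and has
$\norm{s_t}<\Delta_t$, the iterates reach or converge to $\theta^\star$,
and
\[
 \norm{\theta_{t+1}-\theta^\star}\leq C_p\norm{\theta_t-\theta^\star}^p.
\]
\end{theorem}

This is Theorem~6.4 of \citet{tang2026}. The proof is in
Appendix~\ref{app:local}.

\subsection{The leading coefficient}

The same identity gives their Proposition~6.5.

\begin{proposition}[Leading coefficient and cancellation]
\label{prop:leading}
Let $p=2$ and let $F,\Acal$ be $C^4$ near $\theta^\star$. If $s\in W$ and
$\norm{\nabla m_\theta(s)}=O(\norm{\nabla F(\theta)}^3)$, then, as $e\to0$,
\begin{equation}
 e_+=\tfrac12H_\star^{-1}\nabla^3\Ecal(\theta^\star)[e,e]+O(\norm e^3).
 \label{eq:leading}
\end{equation}
Suppose also that $P_i=Q_{\theta^\star}$ whenever $\lambda_i>0$, and that
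the divergences may be differentiated four times under the integral sign.
Then $\nabla^3\Ecal(\theta^\star)=0$ for both signs $\sigma$, so the order
is at least three.
\end{proposition}

\begin{proof}
In~\eqref{eq:identity} we have $\nabla m_\theta(s)=O(\norm e^3)$ and
\[
 \nabla R_\theta(-e)=\tfrac12\nabla^3\Ecal(\theta)[e,e]+O(\norm e^3)
 =\tfrac12\nabla^3\Ecal(\theta^\star)[e,e]+O(\norm e^3).
\]
In particular $e_+=O(\norm e^2)$. Since
$\nabla^2m_\theta(v)=\nabla^2F(\theta+v)-\nabla^2R_\theta(v)$,
estimate~\eqref{eq:remainder} gives $\bar H=H_\star+O(\norm e)$. This
proves~\eqref{eq:leading}.

For the cancellation we argue as \citet{tang2026} do. We have
$\Ecal(\theta)=\sum_i\lambda_iD_h^\sigma(P_i,Q_\theta)$ with
$h=f-a_ff_{\alpha_f}$. Because $f_\alpha''(1)=1$ and
$f_\alpha'''(1)=-(3+\alpha)/2$, the choices of $a_f$ and $\alpha_f$ make
$h,h',h'',h'''$ vanish at $1$. At $\theta^\star$, every density ratio with
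positive weight equals $1$. By the chain rule, each term in the third
derivative of the integrand then has one of these four zeros as a factor.
\end{proof}

\section{Discussion and conclusion}
\label{sec:conclusion}

The update~\eqref{eq:update} keeps the radius above a fixed multiple of
the current gradient norm, although it never refers to that norm. Once
this is known, the global theorem is a telescoping sum and a count of
radius factors. Table~\ref{tab:comparison} lists what is saved.

\begin{table}[htbp]
\caption{Ingredients of the two analyses.}
\label{tab:comparison}
\centering\small
\begin{tabularx}{\linewidth}{@{}lXX@{}}
\toprule
Step & \citet{tang2026} & This paper\\
\midrule
Radius & Induction for each small $\eps$, valid until the hitting time
 & One induction, valid for the whole run\\
Gradient limit & $\liminf$, a decrease-per-length estimate, and a
 contradiction over disjoint excursions
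 & Terms of a convergent series tend to zero\\
Local order & Implicit function theorem and distance to the model's
 stationary branch & Identity~\eqref{eq:identity}\\
Leading error & A further expansion at the trial point
 & Identity~\eqref{eq:identity}\\
\bottomrule
\end{tabularx}
\end{table}

\paragraph{Scope.}
The global proof uses the form of the model only through
\eqref{eq:matching}. It therefore applies to any models that match values
and gradients and satisfy (H3). It does rely on the expansion prescribed
by~\eqref{eq:update}, and we make no claim for other algorithms in which
expansion is optional. The constant in~\eqref{eq:complexity} is not
optimized and can exceed the classical one.

\appendix
\section{Proofs of the convergence theorems}
\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:global}}
\label{app:global}

By Lemma~\ref{lem:ratio}, the minimum in~\eqref{eq:cauchy} is at least
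$\norm{g_t}/K$. Each accepted step therefore lowers $F$ by at least
$\eta_1\kappa_c\norm{g_t}^2/K$, and summing gives~\eqref{eq:summable}.
If $S_n$ is the number of accepted iterations $t<n$, the lemma
and~\eqref{eq:update} also give
\begin{equation}
 \norm{g_n}\leq K\Delta_n\leq
 K\Delta_0\,\gamma_1^{\,n}(\gamma_2/\gamma_1)^{S_n}.
 \label{eq:product}
\end{equation}

Consider an infinite run. If $\Scal$ is finite, then $g_n\to0$ by
\eqref{eq:product}. Otherwise $g_n$ equals the gradient at the first
accepted iteration $t\geq n$, and $g_n\to0$ by~\eqref{eq:summable}.

Now let $\eps>0$, and suppose $\norm{g_t}>\eps$ for all $t\leq n$. Then
$S_n\leq\Gamma\eps^{-2}$ by~\eqref{eq:summable}. Taking logarithms in
\eqref{eq:product} yields
\[
 n\log(1/\gamma_1)\leq\log(K\Delta_0/\eps)
 +\Gamma\eps^{-2}\log(\gamma_2/\gamma_1).
\]
Since $\log x\leq x^2$, this proves~\eqref{eq:complexity}. Each iteration
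evaluates one trial value, and each iterate needs at most one jet.
\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:local}}
\label{app:local}

Consider one step from $\theta=\theta^\star+e$, with $e\neq0$ small. Both
terms on the right of~\eqref{eq:identity} are $O(\norm e^p)$, by
\eqref{eq:forcing}, \eqref{eq:remainder}, and
$\nabla F(\theta)=O(\norm e)$. Hence $\norm{e_+}\leq C_p\norm e^p$ and
$s=e_+-e=O(\norm e)$. It follows that
\begin{align*}
 \ared&=F(\theta^\star+e)-F(\theta^\star+e_+)
 =\tfrac12e^\top H_\star e+O(\norm e^3),\\
 \pred-\ared&=R_\theta(s)=O(\norm e^3).
\end{align*}
Since $H_\star\succeq\mu I$, we get $\rho=1+O(\norm e)$. None of these
estimates depends on the radius.

Choose a ball $U\subseteq V$ about $\theta^\star$, of radius below
$\Delta_0/2$, that contains no other stationary point and on which these
estimates give $\norm{e_+}\leq\norm e/2$ and $\rho\geq\eta_2$. If
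$\theta_t\in U\setminus\{\theta^\star\}$ and $\Delta_t\geq\Delta_0$, then
$\norm{s_t}\leq\frac32\norm{\theta_t-\theta^\star}<\Delta_t$. The step is
accepted, the error at least halves, and $\Delta_{t+1}\geq\Delta_t$.
Induction completes the proof. \hfill$\square$

\subsection{Proof of Corollary~\ref{cor:lazy}}

The path from $\theta_t$ to $\theta_{t+1}$ has length at most
$(1+\kappa_{\rm move})\Delta_t$, and
$F(\theta_t)-F(\theta_{t+1})\geq\ared_t$ for $t\in\Scal$. The proofs of
Lemma~\ref{lem:ratio} and Theorem~\ref{thm:global} therefore hold with $L$
replaced by $(1+\kappa_{\rm move})L$. Every point $z$ on the lazy path from
$\theta_t+s_t$ to $\theta_{t+1}$ satisfies
$\norm{\nabla F(z)}\leq\norm{g_{t+1}}+L\kappa_{\rm path}\norm{g_t}$, which
tends to zero along an infinite run. Each iteration uses at most
$K_{\rm lazy}+1$ trial values. \hfill$\square$

\end{document}
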